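\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Sharp quantum principal component analysis in trace distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum principal component analysis asks for a rank-$k$ matrix, computed from $n$ copies of a $d$-dimensional state $\rho$, that is nearly as close to $\rho$ in trace norm as the best one. O'Donnell and Wright achieved excess error $6\sqrt{kd/n}$, and this order is optimal in the worst case. We show that at a state with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$ the optimal excess error is governed by
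\[
\Psi=\sum_{i\le k}\ \inf_{z>0}\Bigl\{z+\frac{\alpha_i}{n}\sum_{j>k}\frac1{\alpha_j+z}\Bigr\}.
\]
An algorithm told nothing about $\rho$ attains $(1+\theta)\Psi+O_\theta(k/\sqrt n+kd/n)$. No algorithm beats $(1-\theta)\Psi-O_\theta(k/\sqrt n+kd/n)$ throughout a small neighborhood of any state. Neither statement assumes anything about rank or spectral gaps.

Thus the factor $d$ in the copy complexity $O(kd/\eps^2)$ is really a count of the small eigenvalues. For states that have undergone depolarizing noise of rate $p\le1/8$, the copy complexity is $\Theta(\min\{kd/\eps^2,\ k^2/\eps^2+d^2/(p\eps)\})$, which saves a factor of up to $d/k$. For arbitrary states with $k\ll d$ and $kd\ll n$, the constant $6$ improves to the optimal $2+o(1)$. The lower bound rests on a Cram\'er--Rao inequality for a matrix version of Huber's loss.
\end{abstract}

\section{Introduction}

Quantum principal component analysis (PCA) is the problem of finding a good rank-$k$ approximation to an unknown state $\rho\in\C^{d\times d}$ by measuring $\rho^{\otimes n}$. It is the natural form of tomography when a device is meant to prepare a state of low rank, but noise has given the actual state full rank. Let $\alpha_1\ge\dots\ge\alpha_d$ be the eigenvalues of $\rho$. The least trace-norm distance from $\rho$ to a matrix of rank at most $k$ is $\alpha_{>k}=\alpha_{k+1}+\dots+\alpha_d$, so an estimate $\hat\rho$ is judged by its \emph{excess error}
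\[
\exc(\hat\rho,\rho)=\|\hat\rho-\rho\|_1-\alpha_{>k}\ \ge 0.
\]
The main theorem of O'Donnell and Wright~\cite[Theorem~1.5]{OW16} is that Keyl's measurement~\cite{Key06} achieves $\E\exc(\hat\rho,\rho)\le6\sqrt{kd/n}$. This contains their $O(kd/\eps^2)$ copy bound for tomography of rank-$k$ states, and those states show that the order cannot be improved in the worst case~\cite{SSW25}. It leaves open how large the error must be on the noisy states that motivate PCA.

We answer this question by an explicit formula, up to a remainder of lower order than the worst-case rate. Throughout, $1\le k<d$. For a vector $\beta$ with nonnegative entries and for $s\ge0$, put
\[
\psi_\beta(s)=\inf_{z>0}\Bigl\{z+s\sum_j\frac1{\beta_j+z}\Bigr\}.
\]
Writing $\tau=(\alpha_{k+1},\dots,\alpha_d)$ for the tail of the spectrum, define
\[
\Psi(\rho)=\sum_{i=1}^k\psi_\tau(\alpha_i/n),\qquad\qquad \Delta=\frac k{\sqrt n}+\frac{kd}n .
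\]

\begin{theorem}\label{thm:upper}
For each $\theta\in(0,1)$ there is an algorithm, depending only on $n,d,k,\theta$, that measures $\rho^{\otimes n}$ and outputs $\hat\rho\succeq0$ of rank at most $k$ such that, for every state $\rho$,
\[
\E\|\hat\rho-\rho\|_1\le\alpha_{>k}+(1+\theta)\,\Psi(\rho)+O(\Delta/\theta^2).
\]
\end{theorem}

For comparison with~\cite{OW16}, replacing $\tau$ by zero gives the first of the relations
\begin{equation}\label{eq:worst}
\Psi(\rho)\le2\sqrt{\frac dn}\sum_{i=1}^k\sqrt{\alpha_i}\le2\sqrt{\frac{kd}n},
\qquad
\Delta=\Bigl(\sqrt{\frac kd}+\sqrt{\frac{kd}n}\Bigr)\sqrt{\frac{kd}n}.
\end{equation}
So in the nontrivial range $n\ge kd$, Theorem~\ref{thm:upper} always gives $O(\sqrt{kd/n})$. It gives much less when few eigenvalues of $\rho$ are near zero:

\begin{corollary}\label{cor:copies}
Let $0<\eps<1$ and let $d_\eps=\sum_{j>k}\eps/(\eps+k\alpha_j)$, a number at most $d-k$. Expected excess error $\eps$ is achieved at $\rho$ using
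$n=O\bigl(k(k+d_\eps)/\eps^2+kd/\eps\bigr)$ copies.
\end{corollary}

The quantity $d_\eps$ is a smoothed count of the eigenvalues below $\eps/k$. For a state of full rank it tends to $0$ with $\eps$, and the dimension then disappears from the $1/\eps^2$ term.

To our knowledge, the best earlier bound for this problem is still $O(kd/\eps^2)$. Pelecanos, Spilecki, Tang, and Wright~\cite[Theorems~1.5 and~1.6]{PSTW26} recently reproved it from a relative-error tomography guarantee and extended it to Bures distance. A Hellinger version with logarithmic losses is in~\cite{OW17}. The relative-error guarantee already expresses that a direction of weight $\alpha_i$ is learned to accuracy about $\sqrt{d\alpha_i/n}$, as in the first inequality of~\eqref{eq:worst}. What is new in Theorem~\ref{thm:upper} is the dependence on the \emph{bottom} $d-k$ eigenvalues and the exact leading constant.

\subsection{Lower bounds}

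No lower bound can hold at a single state, since an algorithm may simply output the right answer for that state. But Theorem~\ref{thm:upper} is sharp in a neighborhood of every state.

\begin{theorem}\label{thm:lower}
Let $\rho_0$ be any state and let $\theta\in(0,1)$. For every algorithm that measures $n$ copies and outputs a Hermitian $\hat\rho$ of rank at most $k$, there is a state $\rho=g\rho_0g^\dagger$, with $g$ within $\theta$ of the identity in operator norm, on which
\[
\E\exc(\hat\rho,\rho)\ge(1-\theta)\,\Psi(\rho_0)-O(\Delta/\theta^3).
\]
\end{theorem}

The algorithm here may depend on $\rho_0$. Each eigenvalue of $\rho$ is within a factor $(1\pm\theta)^2$ of the corresponding eigenvalue of $\rho_0$. Hence the two theorems identify the locally optimal excess error as $(1\pm o(1))\Psi$ whenever $\Psi\gg\Delta$. They also settle two minimax questions.

\begin{corollary}\label{cor:depol}
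Let $0<p\le1/8$. Over all outputs of the depolarizing channel of rate $p$, that is, all states $\rho\succeq(p/d)I$, the minimax expected excess error is
\[
\Theta\Bigl(\min\Bigl\{1,\ \sqrt{\frac{kd}n},\ \frac k{\sqrt n}+\frac{d^2}{pn}\Bigr\}\Bigr).
\]
\end{corollary}

\begin{corollary}\label{cor:two}
Over all states, the minimax expected excess error is $(2\pm o(1))\sqrt{kd/n}$ as $k/d\to0$ and $kd/n\to0$.
\end{corollary}

By Corollary~\ref{cor:depol}, $\Theta(k^2/\eps^2)$ copies are necessary and sufficient for small $\eps\le pk^2/d^2$. In contrast, recovering a rank-$k$ state from its depolarized copies still takes $\Omega(kd/\eps^2)$ copies~\cite{SSW25}. So the saving cannot be obtained by estimating the best rank-$k$ approximation and applying the triangle inequality.

We do not determine the sharp constant when $\Psi=O(\Delta)$, which includes the case $k=\Theta(d)$. We also make no claim about running time.

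\subsection{An inequality concerning the matrix Huber function}

The error of a PCA estimate lies mainly in the off-diagonal block between its range and the orthogonal complement. This block costs linearly in directions where $\rho$ vanishes, and only quadratically in directions where $\rho$ has enough weight. For $\beta\in\R_{\ge0}^m$ and $Y\in\C^{m\times k}$, the cost is captured by
\[
h_\beta(Y)=\max_{X^\dagger X\preceq I}\bigl\{2\re\tr(X^\dagger Y)-\tr(X^\dagger\diag(\beta)X)\bigr\}.
\]
When $m=k=1$ this is a rescaling of Huber's loss~\cite{Hub64}. Call a complex-valued function \emph{tame} if it is smooth and bounded and has bounded first derivatives. Write $\partial_{ji}$ for the Wirtinger derivative $\partial/\partial Y_{ji}$.

\begin{theorem}\label{thm:huber}
Let $s_1,\dots,s_k\ge0$. Suppose the random matrix $Y\in\C^{m\times k}$ satisfies
\begin{equation}\label{eq:CR}
s_i\,|\E\partial_{ji}\phi(Y)|^2\le\E|\phi(Y)|^2\qquad\text{for all $j,i$ and all tame $\phi$.}
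\end{equation}
Then $\E h_\beta(Y)\ge\sum_{i=1}^k\psi_\beta(s_i)-4k\sqrt{s_1+\dots+s_k}$.
\end{theorem}

Condition~\eqref{eq:CR} bounds the Fisher information in each entry by that of a complex Gaussian of variance $s_i$. No independence or concentration is assumed. The proof, in Section~\ref{sec:huber}, uses no quantum theory.

\subsection{Sources of the ideas}

Our algorithm begins with the subspace found in~\cite{OW16}. Its other measurement is a Poissonized pretty good measurement of the kind studied by Haah et al.~\cite{HHJ17}. In~\cite{PSTW25} this measurement is identified with random purification followed by Hayashi's pure-state measurement~\cite{Hay98}; see also~\cite{LT26} for an elementary treatment and~\cite{Rub26} for a related heterodyne description. We claim no novelty for the measurement.

Refining a pilot estimate by one linear step is a classical device. The rank-$k$ completion is Nystr\"om's (see~\cite{GM16}), and shrinking eigenvalues to suit the loss is familiar from covariance estimation~\cite{DGJ18}. Classical PCA also has slow and fast rates, there controlled by spectral gaps~\cite{RW20}. Our lower bound combines a Bayesian form~\cite{GL95} of the complex Cram\'er--Rao bound of Yuen and Lax~\cite{YL73} with a divergence computation in the manner of Stein~\cite{Ste81}.

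\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius, and trace norms, $\lambda_j(\cdot)$ for the $j$th largest eigenvalue, and $\circ$ for the entrywise product. Also $P^\perp=I-P$, $\alpha_{\le k}=1-\alpha_{>k}$, and $x_+=\max\{x,0\}$. Implied constants are absolute.

We use Weyl's inequality, that adding $\Gamma$ to a matrix moves each singular value by at most $\|\Gamma\|$. We also use interlacing: $\lambda_{j+d-m}(M)\le\lambda_j(V^\dagger MV)\le\lambda_j(M)$ for Hermitian $M$ and a $d\times m$ isometry $V$. For $x,y\ge0$ and $0<\theta\le1$,
\begin{equation}\label{eq:squares}
(x+y)^2\le(1+\theta)x^2+2y^2/\theta,\qquad (x-y)_+^2\ge(1-\theta)x^2-y^2/\theta .
\end{equation}

Let $G$ denote a $d\times d$ matrix of independent standard complex Gaussians, so $\E|G_{ij}|^2=1$. The standard bound for real Gaussian matrices~\cite{DS01}, applied to the real and imaginary parts, gives $\E\|G\|\le2\sqrt{2d}$. By Gaussian concentration, $\Pr[\|G\|>3\sqrt d+u]\le e^{-u^2}$; in particular $\E\|G\|^4=O(d^2)$. Given $\theta$, we always write $t=(3\sqrt d+n^{1/4})/\sqrt{\theta n}$. Then
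\begin{equation}\label{eq:t}
\Pr\bigl[\|G\|/\sqrt{\theta n}>t\bigr]\le1/n,\qquad \Delta\le kt^2\le18\Delta/\theta .
\end{equation}

\begin{proposition}\label{prop:psi}
Let $\beta,\beta'\in\R^m_{\ge0}$ with $m\le d$, and let $c\ge1$ and $r\ge0$.
\begin{enumerate}
\item[(a)] $\psi_\beta$ is nondecreasing and concave, and $0\le\psi_\beta(s)\le2\sqrt{ds}$.
\item[(b)] $\psi_\beta(cs+r)\le c\,\psi_\beta(s)+2\sqrt{dr}$.
\item[(c)] If $\beta'_j\ge\beta_j/c-r$ for all $j$, then $\psi_{\beta'}(s)\le c\,\psi_\beta(s)+r$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $\psi_\beta$ is an infimum of nondecreasing affine functions, and it is at most $\inf_z\{z+sd/z\}$. This gives (a). A concave function vanishing at $0$ is subadditive and satisfies $\psi_\beta(cs)\le c\psi_\beta(s)$, which gives (b). For (c), use $z/c+r$ in place of $z$.
\end{proof}

We need two measurements. The guarantee for the first is established in~\cite[Section~6]{OW16}, in the course of proving Theorem~1.5 of that paper.

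\begin{fact}\label{fact:keyl}
Apply Keyl's measurement to $\rho^{\otimes m}$, and let $P$ project onto the first $k$ columns of the resulting unitary. Then $\E\tr(P\rho)\ge\alpha_{\le k}-2\sqrt2\,k/\sqrt m-kd/m$.
\end{fact}

We call the second the \emph{Gaussian measurement of intensity $\nu$}.

\begin{proposition}\label{prop:gauss}
Let $\nu>0$. By measuring $N\sim\mathrm{Poisson}(\nu)$ copies of $\rho$, one can obtain a matrix distributed as $(\sqrt\rho+\Gamma)(\sqrt\rho+\Gamma)^\dagger$, where $\Gamma=G/\sqrt\nu$.
\end{proposition}
\begin{proof}
Fix $N$, let $\gamma$ be the law of $G$, and put $K=\int(GG^\dagger)^{\otimes N}\gamma(dG)\succ0$. By invariance, $K$ commutes with $M^{\otimes N}$ for every unitary $M$. This is a polynomial identity in $M$, so it holds for all matrices $M$. Hence $K^{-1}(GG^\dagger)^{\otimes N}\gamma(dG)$ is a POVM. Let $H$ be its outcome on $\rho^{\otimes N}$.

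For $T\succeq0$ and $Q=(I+T)^{-1/2}$, a change of variables gives
\[
\int e^{-\tr(TGG^\dagger)}(GG^\dagger)^{\otimes N}\gamma(dG)=\det(I+T)^{-d}\,Q^{\otimes N}KQ^{\otimes N}.
\]
Therefore $\E[e^{-\tr(THH^\dagger)}\mid N]=\det(I+T)^{-d}\bigl(\tr\rho(I+T)^{-1}\bigr)^N$. Averaging over $N$ yields
\[
\E e^{-\tr(THH^\dagger)}=\det(I+T)^{-d}\exp\bigl(-\nu\tr\rho\,T(I+T)^{-1}\bigr).
\]
Completing the square in each column shows that $(\sqrt{\nu\rho}+G)(\sqrt{\nu\rho}+G)^\dagger$ has the same Laplace transform. So we output $HH^\dagger/\nu$.
\end{proof}

\section{Principal component analysis}

In this section we prove Theorem~\ref{thm:upper}. Corollary~\ref{cor:copies} follows by taking $\theta=1/2$, since the choice $z=\eps/(4k)$ gives $\Psi(\rho)\le\eps/4+4kd_\eps/(\eps n)$.

After rescaling $\theta$, it suffices to treat $\theta\le1/8$ and obtain the factor $1+O(\theta)$. We may also assume $\theta n\ge1$, since otherwise the output $0$ satisfies the theorem. Put $\nu=(1-4\theta)n\ge n/2$. The algorithm has three steps.

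\begin{enumerate}
\item Apply Fact~\ref{fact:keyl} to $\lceil\theta n\rceil$ copies, obtaining a rank-$k$ projector $P$.

\item Apply the Gaussian measurement of intensity $\theta n$, obtaining $W_0$. Choose an isometry $U$ with $UU^\dagger=P$ for which $\tilde A=U^\dagger W_0U$ is diagonal with nonincreasing entries. For $i\le k$ and $j\le d-k$, set
\[
a_i=\bigl(\tilde A_{ii}^{1/2}+t\bigr)^2,\qquad \beta_j=(1-\theta)\bigl(\lambda_{k+j}(W_0)^{1/2}-t\bigr)_+^2 .
\]
Let $z_i$ minimize $z+\frac{a_i}\nu\sum_j\frac1{\beta_j+z}$ over $z\ge d/\nu$. Define the $k\times k$ matrices $S$ and $D$ by
\[
S_{il}=\frac1\nu\sum_j\frac{\beta_j}{(\beta_j+z_i)(\beta_j+z_l)},\qquad D=\tilde A-S\circ\tilde A+t^2I .
\]

\item Apply the Gaussian measurement of intensity $\nu$, obtaining $W$, and form
\[
\hat\rho=(UD+P^\perp WU)\,D^{-1}\,(UD+P^\perp WU)^\dagger .
\]
\end{enumerate}
The algorithm outputs $\hat\rho$, except that it outputs $0$ if $\tr\hat\rho>2$ or if the three steps call for more than $n$ copies.

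We have $\beta/(\beta+z)^2\le1/(4z)$, and the function minimized in Step~2 has nonnegative derivative at $z_i$. Thus
\begin{equation}\label{eq:S}
0\le S_{il}\le\frac14,\qquad\qquad \frac{a_i}\nu\sum_j\frac1{(\beta_j+z_i)^2}\le1 .
\end{equation}
In particular $D\succ0$, so $\hat\rho$ is positive semidefinite of rank $k$.

\subsection{Block estimates}

The first lemma explains the correction $S\circ\tilde A$. An off-diagonal error is cheap when a matching positive residual is left in the top-left block.

\begin{lemma}\label{lem:block}
Let $C_0=\diag(\beta)\succeq0$, let $z_1,\dots,z_k>0$, and let $X_{ji}=Y_{ji}/(\beta_j+z_i)$. Then
\[
\left\|\begin{pmatrix}X^\dagger C_0X&Y^\dagger\\Y&C_0\end{pmatrix}\right\|_1\le\tr C_0+\sum_i\Bigl(z_i+\sum_j\frac{|Y_{ji}|^2}{\beta_j+z_i}\Bigr).
\]
\end{lemma}
\begin{proof}
With $Z=\diag(z_i)$ we have $Y=C_0X+XZ$, so the matrix equals
\[
\begin{pmatrix}X^\dagger\\I\end{pmatrix}C_0\begin{pmatrix}X&I\end{pmatrix}+\begin{pmatrix}0&ZX^\dagger\\XZ&0\end{pmatrix}.
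\]
The first summand is positive semidefinite, with trace $\tr C_0+\sum_{j,i}\beta_j|X_{ji}|^2$. The second has trace norm $2\|XZ\|_1\le\|Z^{1/2}\|_F^2+\|XZ^{1/2}\|_F^2=\sum_iz_i+\sum_{j,i}z_i|X_{ji}|^2$. Adding these proves the claim.
\end{proof}

For the analysis, write $W_0=(\sqrt\rho+\Gamma_0)(\sqrt\rho+\Gamma_0)^\dagger$ and $W=(\sqrt\rho+\Gamma)(\sqrt\rho+\Gamma)^\dagger$, where $P,\Gamma_0,\Gamma$ are independent. Choose an isometry $V$ with $VV^\dagger=P^\perp$ for which $V^\dagger\rho V$ is diagonal with nonincreasing entries. Put
\[
A=U^\dagger\rho U,\quad B=V^\dagger\rho U,\quad C=V^\dagger\rho V,\quad C_0=\diag(\beta),\quad \delta=\alpha_{\le k}-\tr A\ge0 .
\]

\begin{lemma}\label{lem:pilot}
Suppose $\|\Gamma_0\|\le t$. Then:
\begin{enumerate}
\item[(i)] $C_0\preceq(1-\theta)C$;
\item[(ii)] $A_{ii}\le a_i$ for all $i$, and $D\succeq\frac38A+\frac14t^2I$;
\item[(iii)] $\sum_i\bigl(z_i+\frac{a_i}\nu\sum_j\frac1{\beta_j+z_i}\bigr)\le(1+O(\theta))\Psi(\rho)+O(\Delta/\theta^2)$.
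\end{enumerate}
\end{lemma}
\begin{proof}
By Weyl's inequality, $|\lambda_j(W_0)^{1/2}-\alpha_j^{1/2}|\le t$. Hence $\beta_j\le(1-\theta)\alpha_{k+j}\le(1-\theta)C_{jj}$ by interlacing, which is (i).

Every unit vector $u$ has $\|\sqrt\rho\,u\|\le(u^\dagger W_0u)^{1/2}+t$. This gives $A_{ii}\le a_i$ and $A\preceq2\tilde A+2t^2I$. Since $\tilde A$ is diagonal, \eqref{eq:S} gives $D\succeq\frac34\tilde A+t^2I$, and (ii) follows.

The $i$th summand in (iii) is at most $\psi_\beta(a_i/\nu)+d/\nu$, as one sees by shifting $z$ by $d/\nu$. Using $\tilde A_{ii}\le\lambda_i(W_0)$ and~\eqref{eq:squares},
\[
a_i\le(1+\theta)\alpha_i+8t^2/\theta,\qquad \beta_j\ge(1-\theta)^2\alpha_{k+j}-4t^2/\theta .
\]
Parts (c) and (b) of Proposition~\ref{prop:psi}, together with $d/\nu\le2t^2$, now show that
\[
\psi_\beta(a_i/\nu)+d/\nu\le(1+O(\theta))\psi_\tau(\alpha_i/n)+O(t^2/\theta).
\]
Sum over $i$ and apply~\eqref{eq:t}.
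\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first analyze $\hat\rho$ as though the supply of copies were unlimited. Condition on $P$ and on a value of $\Gamma_0$ with $\|\Gamma_0\|\le t$; expectations are over $\Gamma$ until further notice. Let $\hat B=V^\dagger WU$. Then $\hat B=B+N_1+N_2+N_3$, where
\[
N_1=V^\dagger\Gamma\sqrt\rho\,U,\qquad N_2=V^\dagger\sqrt\rho\,\Gamma^\dagger U,\qquad N_3=V^\dagger\Gamma\Gamma^\dagger U .
\]
The rows of $N_1$ are independent circular Gaussian vectors, with $\E\overline{(N_1)_{ji}}(N_1)_{jl}=A_{il}/\nu$. Put $X_{ji}=-(N_1)_{ji}/(\beta_j+z_i)$. In the basis given by $U$ and $V$, we have $\rho-\hat\rho=M_1+M_2+M_3-M_4$, where
\begin{align*}
M_1&=\begin{pmatrix}X^\dagger C_0X&-N_1^\dagger\\-N_1&C_0\end{pmatrix},&
M_2&=\begin{pmatrix}0&-N_2^\dagger\\-N_2&C-C_0\end{pmatrix},\\
M_3&=\begin{pmatrix}A-D-X^\dagger C_0X&-N_3^\dagger\\-N_3&0\end{pmatrix},&
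M_4&=\begin{pmatrix}0&0\\0&\hat BD^{-1}\hat B^\dagger\end{pmatrix}.
\end{align*}
The main term comes from $M_1$. Lemmas~\ref{lem:block} and~\ref{lem:pilot} give
\begin{equation}\label{eq:M1}
\E\|M_1\|_1\le\tr C_0+(1+O(\theta))\Psi(\rho)+O(\Delta/\theta^2).
\end{equation}

Next, add $\theta^{-1}U^\dagger\Gamma\Gamma^\dagger U$ to the top-left block of $M_2$. Since $C-C_0\succeq\theta C$, the result dominates the Gram matrix of $\bigl(\theta^{-1/2}\Gamma^\dagger U,\ -\theta^{1/2}\sqrt\rho\,V\bigr)$ and so is positive semidefinite. Therefore
\begin{equation}\label{eq:M2}
\E\|M_2\|_1\le\tr(C-C_0)+\tfrac2\theta\E\|\Gamma^\dagger U\|_F^2=\tr(C-C_0)+\frac{2kd}{\theta\nu}.
\end{equation}

In $M_3$ we have $\E\|N_3\|_1\le k\E\|\Gamma\|^2=O(\Delta)$. The top-left block is
\[
(A-\tilde A)-S\circ(A-\tilde A)-t^2I-(X^\dagger C_0X-S\circ A).
\]
By the definition of $S$, the last parenthesis has mean zero. By Wick's formula, $\overline{(N_1)_{ji}}(N_1)_{jl}$ has variance $A_{ii}A_{ll}/\nu^2$. Using $A_{ii}\le a_i$, then~\eqref{eq:S} and $\tr A\le1$, we get
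\[
\E\|X^\dagger C_0X-S\circ A\|_F^2=\sum_{i,l}\frac{A_{ii}A_{ll}}{\nu^2}\sum_j\frac{\beta_j^2}{(\beta_j+z_i)^2(\beta_j+z_l)^2}\le\sum_{i,l}\frac{A_{ll}}\nu\le\frac k\nu .
\]
As $\|\cdot\|_1\le\sqrt k\,\|\cdot\|_F$ on $k\times k$ matrices, it follows that
\begin{equation}\label{eq:M3}
\E\|M_3\|_1\le2\sqrt k\,\|A-\tilde A\|_F+O(\Delta/\theta).
\end{equation}

Finally, $\|M_4\|_1=\|\hat BD^{-1/2}\|_F^2$. Let $Q$ project onto the range of $\sqrt\rho\,U$. Since $D\succeq\frac38A$, we have $\sqrt\rho\,UD^{-1}U^\dagger\sqrt\rho\preceq\frac83Q$. As $Q$ has rank at most $k$,
\[
\|BD^{-1/2}\|_F^2\le\tfrac83\|Q\sqrt\rho\,V\|_F^2=\tfrac83\bigl(\tr(Q\rho)-\tr A\bigr)\le\tfrac83\delta .
\]
Also $\E\|N_1D^{-1/2}\|_F^2=\frac{d-k}\nu\tr(D^{-1}A)=O(kd/n)$. For the other two terms, use $D^{-1}\preceq(4/t^2)I$ together with
\[
\E\|N_2\|_F^2\le k/\nu,\qquad \E\|N_3\|_F^2\le k\E\|\Gamma\|^4=O(kd^2/n^2),\qquad t^2\ge n^{-1/2}+d/n .
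\]
They contribute $O(k/\sqrt n)$ and $O(kd/n)$, respectively. Thus
\begin{equation}\label{eq:M4}
\E\|M_4\|_1=O(\delta+\Delta).
\end{equation}

Since $\tr C=\alpha_{>k}+\delta$, adding \eqref{eq:M1}--\eqref{eq:M4} gives
\[
\E\|\hat\rho-\rho\|_1\le\alpha_{>k}+(1+O(\theta))\Psi(\rho)+O\bigl(\Delta/\theta^2+\delta+\sqrt k\,\|A-\tilde A\|_F\bigr).
\]
We now average over $P$ and $\Gamma_0$. Fact~\ref{fact:keyl} gives $\E\delta=O(\Delta/\theta)$. Because $P$ is independent of $\Gamma_0$,
\[
\sqrt k\,\E\|A-\tilde A\|_F\le2\sqrt k\,\E\|P\Gamma_0\sqrt\rho\,P\|_F+k\E\|\Gamma_0\|^2\le\frac{2k}{\sqrt{\theta n}}+O\Bigl(\frac{kd}{\theta n}\Bigr)=O(\Delta/\theta).
\]

It remains to account for the exceptional events. Replacing $\hat\rho$ by $0$ when $\tr\hat\rho>2$ never increases the error, and it caps the error at $3$. So the event $\|\Gamma_0\|>t$ contributes at most $3/n$. The number of copies requested is at most $2\theta n$ plus a Poisson variable of mean $(1-3\theta)n$. By Chebyshev's inequality it exceeds $n$ with probability at most $1/(\theta^2n)$, and then the error is $1$. Both contributions are $O(\Delta/\theta^2)$. \qed

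\section{Lower bounds}

We first deduce Corollaries~\ref{cor:depol} and~\ref{cor:two} from Theorems~\ref{thm:upper} and~\ref{thm:lower}. We then prove Theorem~\ref{thm:lower}, assuming Theorem~\ref{thm:huber}.

\begin{proof}[Proof of Corollary~\ref{cor:depol}]
If $\rho\succeq(p/d)I$, letting $z\to0$ gives $\Psi(\rho)\le d^2/(pn)$. The upper bound follows from this, from~\eqref{eq:worst}, and from the option of outputting $0$.

Let $e(n)$ be the minimax error. We first show that $e(n)=\Omega(\min\{1,k/\sqrt n\})$. Given $\hat\rho$, let $P$ be a rank-$k$ projector with $\hat\rho=P\hat\rho P$, and put $\delta=\alpha_{\le k}-\tr(P\rho)$. Pinching by $P$ gives
\begin{equation}\label{eq:pinch}
\exc(\hat\rho,\rho)\ge\|P\rho P-\hat\rho\|_1+\delta .
\end{equation}
For $k=1$ the right side is at least $|\tr\hat\rho-\alpha_1|$. Taking $\rho$ to be the depolarization of $\diag(q,1-q,0,\dots,0)$, with $q\ge1/2$, reduces the claim to the lower bound for estimating the bias of a coin.

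For $k\ge2$, let $\omega$ be any state on $\C^k\subset\C^d$, and let $P_0$ project onto $\C^k$. Put $\sigma=(\omega+P_0/k)/2$ and $\rho=(1-p)\sigma+pI/d$. A copy of $\rho$ can be prepared from a copy of $\omega$. Here $\delta=(1-p)\tr(P^\perp\sigma)$. Since $P_0^\perp P\sqrt\sigma=-P_0^\perp P^\perp\sqrt\sigma$ and $\tr(P_0^\perp P)=\tr(P^\perp P_0)\le2k\tr(P^\perp\sigma)$, we have $\tr(P_0^\perp P\rho P)\le2\delta$. By~\eqref{eq:pinch}, $\|P_0^\perp\hat\rho P_0^\perp\|_1\le2\exc(\hat\rho,\rho)$. Pinching by $P_0$ now gives
\[
\|P_0(\rho-\hat\rho)P_0\|_1\le3\exc(\hat\rho,\rho).
\]
So $\omega$ can be estimated with expected trace-norm error $O(e(n))$. But for $\eps$ below an absolute constant, learning an arbitrary state on $\C^k$ to trace-norm error $\eps$ with probability $0.99$ requires $\Omega(k^2/\eps^2)$ copies~\cite{HHJ17,SSW25}. The claim follows by Markov's inequality.

Let $c$ be a small constant. If $k\ge cd$, the claim already gives the lower bound. Otherwise apply Theorem~\ref{thm:lower} with $\theta=1/2$ and $\rho_0=(1-4p)P_0/k+4pI/d$. The state it provides satisfies $\rho\succeq(p/d)I$. When the tail consists of $m$ copies of a number $b$,
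\[
\psi_\tau(s)=\begin{cases}2\sqrt{ms}-b&\text{if }ms\ge b^2,\\ ms/b&\text{otherwise.}\end{cases}
\]
Hence $\Psi(\rho_0)=\Omega(\min\{\sqrt{kd/n},\,d^2/(pn)\})$. If $n\ge kd/c$ and $c$ is small enough, the term $O(kd/n)$ in Theorem~\ref{thm:lower} is at most $\Psi(\rho_0)/4$. Then $\Psi(\rho_0)/4\le e(n)+O(k/\sqrt n)=O(e(n))$, as required. For smaller $n$ we have $e(n)\ge e(\lceil kd/c\rceil)=\Omega(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Take $\theta=(k/d+kd/n)^{1/8}$. By~\eqref{eq:worst}, both remainders are $O(\theta)\sqrt{kd/n}$, and $\Psi\le2\sqrt{kd/n}$ for every state. A normalized rank-$k$ projector has $\Psi=2\sqrt{k(d-k)/n}$.
\end{proof}

\subsection{The prior and the posterior}

From now on $\alpha$ and $\tau$ refer to $\rho_0$. As before, it suffices to treat $\theta\le1/8$ and obtain the factor $1-O(\theta)$. Let $\eta=(8t/\theta)^2$, and let $\Pi$ be the spectral projector of $\rho_0$ for the eigenvalues that are at least $\eta$. Define
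\[
\Gamma=G\Pi/\sqrt{\theta n},\qquad L=\sqrt{\rho_0}+\Gamma,\qquad R=LL^\dagger,\qquad \rho=R/\tr R .
\]
We will use the estimates
\begin{equation}\label{eq:sizes}
k\E\|\Gamma\|^2=O(\Delta/\theta),\qquad k\eta=O(\Delta/\theta^3).
\end{equation}

Put $\nu=(1+\theta)n$ and $\kappa=(1+2\theta)n$. Given $\Gamma$, draw $N\sim\mathrm{Poisson}(\nu\tr R)$ copies of $\rho$. If $N\ge n$, run the given algorithm on the first $n$ of them; otherwise output $0$. By the \emph{data} we mean $N$ together with the measurement outcome. It matters that the next bound holds for each value of the data, and not just on average, because the algorithm chooses its subspace after seeing the data.

\begin{lemma}\label{lem:posterior}
Let $w$ be a complex coordinate with respect to any orthonormal basis of $\{\Gamma:\Gamma=\Gamma\Pi\}$. Conditionally on the data, $|\E\partial_w\phi(\Gamma)|^2\le\kappa\E|\phi(\Gamma)|^2$ for every tame $\phi$.
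\end{lemma}
\begin{proof}
A POVM on a finite-dimensional space has a density with respect to its trace. So the likelihood of the data is proportional to $e^{-\nu\tr R}\tr(ER^{\otimes N})$ for some $E\succeq0$. Now $\tr R=1+2\re\tr(\sqrt{\rho_0}\,\Gamma)+\|\Gamma\|_F^2$, and the prior density is proportional to $e^{-\theta n\|\Gamma\|_F^2}$. The posterior density is therefore $\|f\|_F^2\,q$, where
\[
q=e^{-\kappa\|\Gamma\|_F^2},\qquad f=\mathrm{const}\cdot e^{-\nu\tr(\sqrt{\rho_0}\,\Gamma)}E^{1/2}L^{\otimes N}.
\]
The function $f$ is holomorphic in $\Gamma$. It and its derivatives grow at most exponentially, which justifies the integrations by parts below.

Let $f_1=\partial_wf-\kappa\bar wf$, so that $\partial_w(fq)=f_1q$ and $\partial_{\bar w}f_1=-\kappa f$. With the Frobenius inner product taken antilinear in its first argument,
\[
\E\partial_w\phi=-\int\phi\,\langle f,f_1\rangle\,q,\qquad
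\int\|f_1\|_F^2\,q=\int\langle f_1,\partial_w(fq)\rangle=-\int\langle\partial_{\bar w}f_1,f\rangle\,q=\kappa .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $P$ be a rank-$k$ projector, determined by the data, with $\hat\rho=P\hat\rho P$. Extend the notation by writing $\exc(\sigma,R)=\|\sigma-R\|_1-\sum_{j>k}\lambda_j(R)$, and set
\[
\ell=\inf\{\exc(\sigma,R):\sigma=P\sigma P\text{ is Hermitian}\}.
\]
We will bound $\E\ell$ from below, and afterwards return to the original problem.

Choose isometries $U,V$ onto the ranges of $P,P^\perp$ such that
\[
U^\dagger\Pi\rho_0U=\diag(a),\qquad (1+\theta)^2\,V^\dagger\rho_0V=\diag(\beta),
\]
with $a$ and $\beta$ nonincreasing. Put $s_i=a_i/\kappa$, so that $\sum_is_i\le1/n$. All of these depend only on the data. Define also
\[
Y=V^\dagger(\rho_0+\Gamma\sqrt{\rho_0})U,\qquad \delta_i=\lambda_i(R)-\lambda_i(U^\dagger RU)\ge0\quad(i\le k).
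\]

\paragraph{Reduction to the Huber function.}
Let $X$ be a $(d-k)\times k$ matrix with $\|X\|\le1$, and let $F=U-VX$. Since $F^\dagger F\preceq2I$, we have $\|I-FF^\dagger\|\le1$. Since $PF=U$, we have $\tr((I-FF^\dagger)\sigma)=0$ whenever $\sigma=P\sigma P$. Thus $\|R-\sigma\|_1\ge\tr R-\tr(F^\dagger RF)$, which gives
\[
\ell\ge\sum_i\delta_i+2\re\tr(X^\dagger V^\dagger RU)-\|L^\dagger VX\|_F^2 .
\]
Here $V^\dagger RU=Y+V^\dagger L\Gamma^\dagger U$. By Cauchy--Schwarz and~\eqref{eq:squares},
\begin{align*}
2|\tr(X^\dagger V^\dagger L\Gamma^\dagger U)|&\le\theta\|L^\dagger VX\|_F^2+k\|\Gamma\|^2/\theta,\\
\|L^\dagger VX\|_F^2&\le(1+\theta)\tr(X^\dagger V^\dagger\rho_0VX)+2k\|\Gamma\|^2/\theta .
\end{align*}
Maximizing over $X$, we obtain
\begin{equation}\label{eq:tohuber}
\ell\ge\sum_i\delta_i+h_\beta(Y)-5k\|\Gamma\|^2/\theta .
\end{equation}

Now condition on the data. Let $u_i$ and $v_j$ be the columns of $U$ and $V$. For the indices with $a_i>0$, the vectors $\xi_i=\Pi\sqrt{\rho_0}\,u_i/\sqrt{a_i}$ are orthonormal and lie in the range of $\Pi$. Adding $w\,v_j\xi_i^\dagger$ to $\Gamma$ adds $\sqrt{a_i}\,w$ to $Y_{ji}$ and changes no other entry of $Y$. So Lemma~\ref{lem:posterior} gives~\eqref{eq:CR} for these $i$, and~\eqref{eq:CR} is trivial when $a_i=0$. Apply Theorem~\ref{thm:huber} and average over the data. With~\eqref{eq:sizes} and~\eqref{eq:tohuber}, this yields
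\begin{equation}\label{eq:afterhuber}
\E\ell\ge\E\sum_i\bigl(\delta_i+\psi_\beta(s_i)\bigr)-O(\Delta/\theta^2).
\end{equation}

\paragraph{Comparison with $\Psi(\rho_0)$.}
By interlacing, $\beta_j\le(1+\theta)^2\alpha_j$ for $j\le d-k$. Hence for $z,z'>0$,
\[
\sum_{j>k}\frac1{\alpha_j+z+z'}\le\sum_{j\le d-k}\frac1{\alpha_j+z}+\frac k{z'}\le(1+\theta)^2\sum_j\frac1{\beta_j+z}+\frac k{z'} .
\]
Optimizing $z$ and $z'$ gives
\begin{equation}\label{eq:tailcompare}
\psi_\tau(s_i)\le(1+\theta)^2\psi_\beta(s_i)+2\sqrt{ks_i},\qquad\text{where }\sum_i\sqrt{ks_i}\le k/\sqrt n .
\end{equation}

Next, $a_i\ge\lambda_i(U^\dagger\rho_0U)-\eta$, because $\Pi\rho_0\succeq\rho_0-\eta I$. Weyl's inequality and~\eqref{eq:squares} give
\[
\lambda_i(U^\dagger\rho_0U)\ge(1-\theta)\lambda_i(U^\dagger RU)-\|\Gamma\|^2/\theta,\qquad
\lambda_i(R)\ge(1-\theta)\alpha_i-\|\Gamma\|^2/\theta .
\]
Thus $(1-\theta)^2\alpha_i\le a_i+r_i$, where $r_i=\delta_i+2\|\Gamma\|^2/\theta+\eta$. By Proposition~\ref{prop:psi}(b) and the bound $2\sqrt{dr_i/\kappa}\le r_i+d/n$,
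\begin{equation}\label{eq:headcompare}
\psi_\tau(\alpha_i/n)\le(1+O(\theta))\,\psi_\tau(s_i+r_i/\kappa)\le(1+O(\theta))\bigl(\psi_\tau(s_i)+r_i+d/n\bigr).
\end{equation}
Sum~\eqref{eq:headcompare} over $i$, insert~\eqref{eq:tailcompare}, and take expectations. By~\eqref{eq:sizes} and~\eqref{eq:afterhuber},
\begin{equation}\label{eq:ell}
\E\ell\ge(1-O(\theta))\Psi(\rho_0)-O(\Delta/\theta^3).
\end{equation}

\paragraph{Return to $n$ copies.}
Suppose $\|\Gamma\|\le t$. Then $L=(I+\Theta)\sqrt{\rho_0}$, where $\Theta=\Gamma\rho_0^{-1/2}$ with the inverse taken on the range of $\Pi$. We have $\|\Theta\|\le t/\sqrt\eta=\theta/8$, and therefore $|\sqrt{\tr R}-1|\le\theta/8$. So $\rho=g\rho_0g^\dagger$ for $g=(I+\Theta)/\sqrt{\tr R}$, and $\|g-I\|\le\theta$. Moreover, the mean of $N$ lies between $(1+\theta/2)n$ and $4n$. By~\eqref{eq:t} and Chebyshev's inequality, the event $\mathcal G=\{\|\Gamma\|\le t,\ N\ge n\}$ fails with probability $O(1/(\theta^2n))$.

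Let $e$ be the supremum of the algorithm's expected excess error over the states $g\rho_0g^\dagger$ with $\|g-I\|\le\theta$. Taking $\sigma=(\tr R)\hat\rho$ shows that $\ell\le(\tr R)\exc(\hat\rho,\rho)$, so $\E[\ell\,1_{\mathcal G}]\le(1+\theta)e$. Taking $\sigma=0$ shows that $\ell\le\sum_{i\le k}\lambda_i(R)\le2+2k\|\Gamma\|^2$, so $\E[\ell\,1_{\mathcal G^c}]=O(\Delta/\theta^2)$. Comparing with~\eqref{eq:ell} proves the theorem. \qed

\section{A Cram\'er--Rao inequality for the matrix Huber function}\label{sec:huber}

In this section we prove Theorem~\ref{thm:huber}. We apply~\eqref{eq:CR} to the entries of a near-maximizer $X(Y)$ in the definition of $h_\beta(Y)$. Write $C=\diag(\beta)$, $\Lambda=\diag(s_1,\dots,s_k)$, and $\Phi=\sum_i\psi_\beta(s_i)$. The following lemma supplies the near-maximizer.

\begin{lemma}\label{lem:field}
For each $\mu>0$ there are smooth maps $Y\mapsto X\in\C^{m\times k}$ and $Y\mapsto Z\in\C^{k\times k}$ such that $Z\succ0$, $\|X\|\le1$, the entries of $X$ are tame, and for all $Y$,
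\begin{align}
h_\beta(Y)&\ge\tr(X^\dagger CX)+2\tr Z-2k\mu,\label{eq:value}\\
\re\sum_{j,i}s_i\,\partial_{ji}X_{ji}&\ge\Phi-\tr Z-\frac{k\tr\Lambda}\mu.\label{eq:div}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:huber} given Lemma~\ref{lem:field}]
Since $h_\beta\ge0$, we may assume $\tr\Lambda>0$. We may also assume $\E h_\beta(Y)<\infty$, so that $\E\tr Z<\infty$. For any constants $z_1,\dots,z_k>0$, hypothesis~\eqref{eq:CR} gives
\[
2s_i\,|\E\partial_{ji}X_{ji}|\le2\sqrt{s_i\E|X_{ji}|^2}\le\frac{s_i}{\beta_j+z_i}+(\beta_j+z_i)\E|X_{ji}|^2 .
\]
Sum over $j$ and $i$, use that each column of $X$ has norm at most $1$, and take the infimum over the $z_i$. The result is
\[
2\E\re\sum_{j,i}s_i\,\partial_{ji}X_{ji}\le\Phi+\E\tr(X^\dagger CX).
\]
Together with~\eqref{eq:div}, this says $\E[\tr(X^\dagger CX)+2\tr Z]\ge\Phi-2k\tr\Lambda/\mu$. Now apply~\eqref{eq:value} and choose $\mu=\sqrt{\tr\Lambda}$.
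\end{proof}

\subsection{Proof of Lemma~\ref{lem:field}}

Let $y_j$ be the $j$th row of $Y$. For $Z\succ0$ define
\[
J(Y,Z)=\tr Z+\mu^2\tr Z^{-1}+\sum_jy_j(\beta_jI+Z)^{-1}y_j^\dagger .
\]
This function is jointly convex, since $(y,M)\mapsto yM^{-1}y^\dagger$ is. Its Hessian in $Z$ is positive definite, because of the term $\mu^2\tr Z^{-1}$. It also tends to infinity when an eigenvalue of $Z$ tends to $0$ or $\infty$. So there is a unique minimizer $Z=Z(Y)$, and it is smooth by the implicit function theorem.

Let $X$ have rows $y_j(\beta_jI+Z)^{-1}$. This definition and the stationarity of $Z$ say that
\begin{equation}\label{eq:stationary}
Y=CX+XZ,\qquad X^\dagger X=I-\mu^2Z^{-2}.
\end{equation}
In particular $\|X\|\le1$ and $Z\succeq\mu I$. Substituting $X$ in the definition of $h_\beta$,
\[
h_\beta(Y)\ge\tr(X^\dagger CX)+2\tr(X^\dagger XZ)=\tr(X^\dagger CX)+2\tr Z-2\mu^2\tr Z^{-1},
\]
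which implies~\eqref{eq:value}.

Regard $\C^{m\times k}$ as a real inner product space under $\re\tr(M^\dagger M')$, and fix a point $Y$. Let $\mathcal D$ be the derivative of the map $Y\mapsto X$ there, and let $\mathcal L(M)=CM+MZ$. The operator $\mathcal L$ is symmetric and $\mathcal L\succeq\mu$. The function $\min_ZJ(\cdot,Z)$ is convex with gradient $2X$, so $\mathcal D$ is symmetric and positive semidefinite. This function also lies below the quadratic form $J(\cdot,Z(Y))$, whose Hessian is $2\mathcal L^{-1}$, and touches it at $Y$. Hence
\[
0\preceq\mathcal D\preceq\mathcal L^{-1}\preceq1/\mu,
\]
and the entries of $X$ are tame.

We next show that $\mathcal D$ agrees with $\mathcal L^{-1}$ outside a small subspace. Differentiating the first equation of~\eqref{eq:stationary} in a direction $\dot Y$ gives
\[
(\mathcal L^{-1}-\mathcal D)(\dot Y)=\mathcal L^{-1}(X\dot Z).
\]
Let $Z=\sum_lz_l\zeta_l\zeta_l^\dagger$ be a spectral decomposition. Let $Q_l$ project onto the range of $(C+z_lI)^{-1}X$, so $Q_l$ has rank at most $k$. Then
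\[
\mathcal L^{-1}(M)=\sum_l(C+z_lI)^{-1}M\zeta_l\zeta_l^\dagger,
\]
and so the range of $\mathcal L^{-1}-\mathcal D$ lies in the range of the orthogonal projector $\mathcal Q(M)=\sum_lQ_lM\zeta_l\zeta_l^\dagger$. As $\mathcal L^{-1}-\mathcal D$ is symmetric and at most $1/\mu$,
\begin{equation}\label{eq:hessian}
\mathcal D\succeq\mathcal L^{-1}-\mathcal Q/\mu .
\end{equation}

For a symmetric operator $\mathcal A$, let $T(\mathcal A)$ be half the real trace of $M\mapsto\mathcal A(M\Lambda)$. The functional $T$ is monotone, because $M\mapsto M\Lambda$ is positive semidefinite. The left side of~\eqref{eq:div} is $T(\mathcal D)$. If $\mathcal A(M)=H_1MH_2$ with $H_1,H_2$ Hermitian, then $T(\mathcal A)=\tr H_1\cdot\tr(\Lambda H_2)$. Writing $s'_l=\zeta_l^\dagger\Lambda\zeta_l$, we deduce from~\eqref{eq:hessian} that
\[
T(\mathcal D)\ge\sum_ls'_l\sum_j\frac1{\beta_j+z_l}-\frac{k\tr\Lambda}\mu\ge\sum_l\psi_\beta(s'_l)-\tr Z-\frac{k\tr\Lambda}\mu .
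\]
Finally, the vector $s'$ is the image of $s$ under the doubly stochastic matrix with entries $|(\zeta_l)_i|^2$. Since $\psi_\beta$ is concave, $\sum_l\psi_\beta(s'_l)\ge\Phi$. This proves~\eqref{eq:div}. \qed

\end{document}
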